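\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb E}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\ba}{\boldsymbol a}

\title{Sharp Capacity Bounds for Sequential Memory\\ in Coupled Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kuramoto network can hold phase patterns as stable equilibria, and two slower layers can recognize the current pattern and steer the network to the next. Guo and Pasqualetti proposed this architecture and proved an exponential lower bound on the number of random patterns that it recognizes on a honeycomb graph. We determine this number up to a factor $1+o(1)$ as the number of cycles grows, for any fixed softmax sharpness $\gamma$, cycle length, and common winding number. Its exponential rate is always strictly larger than that of the earlier bound. For $\gamma\ge5\cdot10^4$, octagons with winding number $\pm1$ give the largest rate per oscillator. We then optimize over the graph and the patterns. For fixed $\gamma$ and $D\to\infty$, a network with $n$ oscillators and maximum degree $D$ recognizes at most $\bigl((1+o(1))\pi\gamma D/4\bigr)^{n/2}$ patterns with phase differences below $\pi/2$, and an explicit family of networks with closed-form weights attains this bound. Finally, for sufficiently separated timescales and a prepared initial state, we prove that the full system recalls suitably chosen, exponentially large families of patterns for all time, in any programmed cyclic order.
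\end{abstract}

\section{Introduction}

A sequential memory has to hold many patterns and move through them in a chosen order. Before it can move, it must identify the pattern it is at. The length of the sequences it can replay is therefore tied to the number of patterns it can tell apart.

Guo and Pasqualetti \cite{GP} give each of these tasks its own layer. Kuramoto oscillators hold the current pattern, a softmax of sharpness $\gamma$ recognizes it, and a replicator equation activates the coupling weights of its successor. They define the capacity as the largest number of random patterns for which each is recognized with a given probability. On a honeycomb graph, which is a chain of $m$ cycles, they bound it from below by a quantity that grows exponentially in $m$ once $\gamma$ exceeds a threshold.

A lower bound does not tell a designer how much room is left, or which network to build. The authors of \cite{GP} accordingly ask for an upper bound, for the best cycle length and winding number, and for closed-form weights on other graphs. There is also a gap between recognition and recall, since their analysis treats the layers one at a time and assumes that the phases complete each transition. This paper addresses all four points.

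\subsection*{Main contributions}

Our main contribution is to replace the lower bound of \cite[Theorem~5.2]{GP} by matching upper and lower bounds. For honeycombs with a common winding number, Theorem~\ref{thm:exact} gives the capacity up to a factor $1+o(1)$ as $m\to\infty$, with all other parameters fixed. For unequal winding numbers it gives the capacity up to a constant factor. The growth is exponential for every $\gamma>0$, and the earlier bound always falls short by a factor exponential in $m$.

We extend this result in three directions. First, for $\gamma\ge5\cdot10^4$, the honeycomb with the largest rate per oscillator consists of octagons with winding number $\pm1$ (Theorem~\ref{thm:octagon}). Second, for fixed $\gamma$, the best rate per oscillator over all graphs of maximum degree $D$ and all patterns with phase differences below $\pi/2$ is $\frac12\log(\pi\gamma D/4)+o(1)$ as $D\to\infty$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Without a degree constraint, the best capacity of $n$ oscillators is thus $(\pi\gamma n/4)^{n/2}e^{o(n)}$. Third, we analyze the coupled dynamics of all three layers. With sufficiently separated timescales and a prepared initial state, there are exponentially large families of patterns that the system recalls forever in any cyclic order (Theorem~\ref{thm:recall} and Corollary~\ref{cor:recall}).

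\subsection*{Related work}

Sequence retrieval in associative memories goes back to networks with asymmetric, delayed couplings \cite{Kleinfeld,SK}. Exponential sequence capacities were later obtained with higher-order interactions \cite{Chaudhry} and with a slow modulating population \cite{Karuvally}. Betteti et al.\ \cite{Betteti} use singular perturbation theory to describe transitions between orthogonal memories in a two-timescale Hopfield network. For oscillators, Ogranovich et al.\ \cite{Ogranovich} count the stable states of the honeycomb with equal weights. The closest work to ours is \cite{GP}, from which we take the model, the definition of capacity, and the first-moment method for lower bounds.

A second line of work concerns sums of exponentially many random weights. Lucibello and M\'ezard \cite{LM} find the exponential rate for the retrieval of a typical pattern in softmax memories with Gaussian or spherical patterns. Like them, we condition on the pattern being retrieved. The Gaussian correction to our rate parallels the second-order theory of random codebooks of Dembo and Kontoyiannis \cite{DK}, and Edgeworth expansions have been used to obtain constant-order terms in channel coding \cite{Moulin}.

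Finally, our results on general graphs and on recall draw on ideas from other fields. The smoothing step in Theorem~\ref{thm:upper} is a finite-volume relative of the bounds of Cohn and de Courcy-Ireland \cite{CdCI}, who show that random lattices asymptotically minimize the energy of sufficiently wide Gaussians in high dimensions. Our volume estimate adapts the entropy method for graph homomorphisms of Kahn \cite{Kahn}, Galvin and Tetali \cite{GT}, and Madiman and Tetali \cite{MT}. We use unbalanced bipartite graphs and a random order of the nodes, which lets us weigh the volume gained at low degrees against the resolution lost. The proof of recall views the replicator as a smoothed best reply to accumulated payoffs, as in \cite{HSV}.

\section{Memory patterns and the three-timescale system}\label{sec:setting}

Let $\mathcal G$ be a connected simple graph with $n$ nodes, $N$ edges, and incidence matrix $B\in\mathbb R^{n\times N}$. A \emph{pattern} is a vector $\bd\in(-\frac\pi2,\frac\pi2)^N$ that equals $B^\top\bt$ modulo $2\pi$ for some phases $\bt$. Positive weights $\ba$ \emph{store} it if $B\diag(\ba)\sin\bd=0$. Its \emph{reachable set} is $\mathcal R=(\bd+\im B^\top)\cap(-\frac\pi2,\frac\pi2)^N$. The energy $-\sum_ea_e\cos\delta_e$ has a positive definite Hessian on the convex set $\mathcal R$. Hence given weights store at most one pattern of $\mathcal R$, and this pattern is exponentially stable.

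Suppose that $\ba^k$ stores $\bd^k$ for $k=1,\dots,M$. The system of \cite{GP} couples the phases to a recognition vector $r$ and an attention vector $\alpha$. Both lie in the probability simplex $\Delta^M$, with vertices $b_1,\dots,b_M$, and
\begin{equation}\label{eq:system}
\begin{aligned}
\tau_\theta\dot\theta_i&=\textstyle\sum_ja_{ij}(\alpha)\sin(\theta_j-\theta_i),
&\ba(\alpha)&=\textstyle\sum_k\alpha_k\ba^k,\\
\tau_r\dot r&=\widetilde q(\bd)-r,
&\widetilde q_k(\bd)&=e^{-\gamma\|\bd-\bd^k\|^2}\big/\textstyle\sum_je^{-\gamma\|\bd-\bd^j\|^2},\\
\tau_\alpha\dot\alpha_k&=g\beta\alpha_k\bigl((K^\top r)_k-\langle K^\top r,\alpha\rangle\bigr),\qquad
&g&=\exp\bigl(-n\operatorname{Var}(\dot{\bt})/\delta_g\bigr).
\end{aligned}
\end{equation}
Here $\bd$ is the vector of current phase differences, $K$ is the row-stochastic routing matrix, and $\gamma,\beta,\delta_g,\tau_\theta,\tau_r,\tau_\alpha$ are positive constants.

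Fix $\varepsilon,\eta\in(0,1)$. Pattern $k$ is \emph{recognized} if $1-\widetilde q_k(\bd^k)\le\varepsilon$, which is the same as
\[
S_k:=\sum_{j\ne k}e^{-\gamma\|\bd^j-\bd^k\|^2}\le\varepsilon':=\frac{\varepsilon}{1-\varepsilon}.
\]
For $M$ patterns drawn independently from a given distribution, let $\err(M)=\Pr[S_1>\varepsilon']$. The \emph{capacity} is $C(\varepsilon,\eta)=\max\{M:\err(M)\le\eta\}$. The following lemma connects it with families in which all patterns are recognized at once. Part~(i) is the argument of \cite{GP}.

\begin{lemma}[Random and selected patterns]\label{lem:random}
Suppose that two independent patterns $X,Y$ from the given distribution satisfy $\E e^{-\gamma\|X-Y\|^2}\le1/\Upsilon$. Then
\begin{enumerate}
\item[(i)] $C(\varepsilon,\eta)\ge\varepsilon\eta\Upsilon$;
\item[(ii)] for every $b>0$, one can select at least $b\Upsilon/4$ patterns with $S_k\le b$ for all $k$;
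\item[(iii)] if $\err(M)\le\eta$, one can select at least $(1-\eta)M$ patterns that are all recognized.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E S_k\le(M-1)/\Upsilon$, so Markov's inequality with $M=\lceil\varepsilon\eta\Upsilon\rceil$ gives (i). With $M=\lceil b\Upsilon/2\rceil$, it shows that on average at least half of the patterns have $S_k\le b$. Choose such a draw and delete the other patterns, which can only decrease each $S_k$. This gives (ii), and the same deletion gives (iii).
\end{proof}

We also need \v Sid\'ak's inequality \cite{Sidak}, which is the first inequality below. If $\Xi$ is a centered Gaussian vector whose entries have variance at most $s^2$, then
\begin{equation}\label{eq:sidak}
\Pr\bigl[|\Xi_i|<\rho_i\text{ for all }i\bigr]\ge\prod_i\Pr\bigl[|\Xi_i|<\rho_i\bigr]\ge\prod_i\bigl(1-e^{-\rho_i^2/(2s^2)}\bigr)^{1/2}.
\end{equation}
The second inequality compares the planar Gaussian measures of a square and its inscribed disk.

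\section{Exact capacity of the honeycomb graph}\label{sec:exact}

The honeycomb $\mathcal G_m^{n_c}$ is a chain of $m$ cycles of length $n_c\ge5$ in which neighboring cycles have one node in common, so $n=m(n_c-1)+1$. Orient the edges along the cycles. Call an integer $w$ \emph{admissible} if $0<|w|<n_c/4$, and put
\[
P_w=\bigl\{x\in(0,\tfrac\pi2)^{n_c}:\textstyle\sum_ix_i=2\pi w\bigr\}\quad(w>0),\qquad P_{-w}=-P_w.
\]
Let $V_w$ be the $(n_c-1)$-dimensional volume of $P_w$. In this section and the next, the patterns are uniform on $P_{w_1}\times\dots\times P_{w_m}$, for admissible winding numbers $w_\ell$, and are stored by $a_e=1/|\sin\delta_e|$. Up to rounding, the bound of \cite{GP} reads
\begin{equation}\label{eq:GP}
C(\varepsilon,\eta)\ge\varepsilon\eta\exp\Bigl(\sum_{\ell=1}^m\kappa_{w_\ell}\Bigr),\qquad\kappa_w=\log\Bigl(V_w\bigl(\tfrac\gamma\pi\bigr)^{(n_c-1)/2}\Bigr).
\end{equation}

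This bound gives every pattern a full Gaussian neighborhood of competitors. Near the boundary of $P_w$, part of that neighborhood is empty. To measure the effect, let $X,Y$ be independent and uniform on $P_w$, and define
\begin{equation}\label{eq:z}
z_{w,\gamma}(x)=\E e^{-\gamma\|x-Y\|^2}=e^{-\kappa_w}\Pr[x+\Xi\in P_w],\qquad I_w=-\log z_{w,\gamma}(X),
\end{equation}
where $\Xi$ has density proportional to $e^{-\gamma\|\cdot\|^2}$ on the hyperplane $\sum_ix_i=0$. The random variable $I_w$ is bounded. We write $\kappa_w^*$ for its mean, $\sigma_w^2$ for its variance, and $\chi_w$ for its third central moment. These numbers depend on a single cycle only.

The next lemma shows that the failure probability is governed by the position of the pattern being recognized.

\begin{lemma}[Concentration of the competing weight]\label{lem:conc}
Let $F$ be the distribution function of a sum of independent copies of $I_{w_1},\dots,I_{w_m}$. There is $\rho=\rho(n_c,\gamma)<1$ such that, for all $M\ge2$ and $\xi\in(0,1)$,
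\[
F\Bigl(\log\frac{M-1}{(1+\xi)\varepsilon'}\Bigr)-\frac{2\rho^m}{\xi^2\varepsilon'}\le\err(M)\le F\Bigl(\log\frac{M-1}{(1-\xi)\varepsilon'}\Bigr)+\frac{2\rho^m}{\xi^2\varepsilon'}.
\]
\end{lemma}

\begin{proof}
The ratio $z_{w,2\gamma}/z_{w,\gamma}$ is continuous and less than $1$ on the closure of $P_w$. Let $\rho<1$ be its maximum over these closures, for all admissible $w$. Given $\bd^1=(x_1,\dots,x_m)$, the terms of $S_1$ are independent. The conditional mean is $s=(M-1)\prod_\ell z_{w_\ell,\gamma}(x_\ell)$, and the conditional variance is at most
\[
(M-1)\prod_\ell z_{w_\ell,2\gamma}(x_\ell)\le\rho^ms.
\]
Suppose that $|s-\varepsilon'|\ge\xi\varepsilon'$. By Chebyshev's inequality, the conditional probability that exactly one of $S_1$ and $s$ exceeds $\varepsilon'$ is at most $\rho^ms/(s-\varepsilon')^2\le2\rho^m/(\xi^2\varepsilon')$. Both bounds follow, because $\log((M-1)/s)$ has distribution function $F$.
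\end{proof}

The capacity is therefore set by the $\eta$-quantile of $F$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Exact sequential capacity]\label{thm:exact}
Fix $n_c\ge5$, $\gamma>0$, and $\varepsilon,\eta\in(0,1)$, and let $u=\Phi^{-1}(\eta)$.
\begin{enumerate}
\item[(i)] For every admissible $w$, we have $\kappa_w^*>\max\{\kappa_w,0\}$ and $\sigma_w>0$.
\item[(ii)] As $m\to\infty$, uniformly over admissible $w_1,\dots,w_m$,
\[
\log C(\varepsilon,\eta)=\sum_{\ell=1}^m\kappa^*_{w_\ell}+u\Bigl(\sum_{\ell=1}^m\sigma_{w_\ell}^2\Bigr)^{1/2}+O(1).
\]
\item[(iii)] If all winding numbers equal $w$, then as $m\to\infty$,
\begin{equation}\label{eq:exact}
C(\varepsilon,\eta)=(1+o(1))\,\frac{\varepsilon}{1-\varepsilon}\,\exp\Bigl(m\kappa_w^*+u\sigma_w\sqrt m+\frac{\chi_w(u^2-1)}{6\sigma_w^2}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The two expressions in \eqref{eq:z} give $I_w>0$ and $I_w>\kappa_w$. The function $z_{w,\gamma}$ is positive and real analytic on the hyperplane containing $P_w$, and it tends to zero at infinity. It is therefore not constant on $P_w$. Since $P_w$ is connected, the support of $I_w$ is an interval of positive length. This proves (i), and it shows that $I_w$ is not a lattice variable.

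Suppose that $Q_\pm\to\infty$ satisfy $F(Q_-)\le\eta-c/\sqrt m$ and $F(Q_+)\ge\eta+c/\sqrt m$ for some fixed $c>0$ and all large $m$. Lemma~\ref{lem:conc} with $\xi=1/m$ then gives
\begin{equation}\label{eq:sandwich}
(1-o(1))\,\varepsilon'e^{Q_-}\le C(\varepsilon,\eta)\le(1+o(1))\,\varepsilon'e^{Q_+}.
\end{equation}

For (ii), let $Q$ be the sum of the two explicit terms and let $\Sigma^2=\sum_\ell\sigma^2_{w_\ell}$. There are finitely many admissible $w$, so $\Sigma$ has order $\sqrt m$. The Berry--Esseen theorem \cite[Section~XVI.5]{Feller} gives $F(Q+a)=\Phi(u+a/\Sigma)+O(m^{-1/2})$, uniformly in $a$. Thus \eqref{eq:sandwich} applies with $Q_\pm=Q\pm a$ for a large constant $a$.

For (iii), the Edgeworth expansion for identically distributed nonlattice variables \cite[Section~XVI.4]{Feller} states that, uniformly in $x$,
\[
F\bigl(m\kappa_w^*+x\sigma_w\sqrt m\bigr)=\Phi(x)+\frac{\chi_w(1-x^2)}{6\sigma_w^3\sqrt m}\,\Phi'(x)+o(m^{-1/2}).
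\]
If $Q$ is the exponent in \eqref{eq:exact}, this yields $F(Q+a)=\eta+a\Phi'(u)/(\sigma_w\sqrt m)+o(m^{-1/2})$ for fixed $a$. Hence \eqref{eq:sandwich} applies with $Q_\pm=Q\pm a$ for every $a>0$, and we let $a\to0$.
\end{proof}

By part~(i), the capacity exceeds the right-hand side of \eqref{eq:GP} by a factor exponential in $m$. It also grows exponentially when $\kappa_w\le0$, where \eqref{eq:GP} gives no information. The two tolerances play different roles. The tolerance $\varepsilon$ enters only as a prefactor, while $\eta$ changes the capacity on the scale $e^{\sqrt m}$.

\section{Optimal cycle length and winding number}\label{sec:octagon}

Longer cycles use more oscillators, so we compare honeycombs by their rate per oscillator,
\[
\varrho(n_c,w)=\lim_{m\to\infty}\frac{\log C(\varepsilon,\eta)}{n}=\frac{\kappa_w^*}{n_c-1}.
\]
By Theorem~\ref{thm:exact}(ii), mixing winding numbers only averages these rates.

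\begin{theorem}[Optimality of octagons for a sharp softmax]\label{thm:octagon}
For every $\gamma>0$, every $n_c\ge5$ with $n_c\ne8$, and every admissible $w$,
\[
\varrho(8,\pm1)>\frac12\log\frac{\pi\gamma}4+0.0434,\qquad
\varrho(n_c,w)\le\frac12\log\frac{\pi\gamma}4+0.0232+\frac{4.2}{\sqrt\gamma}.
\]
In particular, for $\gamma\ge5\cdot10^4$ the maximizers of $\varrho$ are exactly $(8,1)$ and $(8,-1)$.
\end{theorem}

The reason is geometric. The set $P_w$ is a section of a cube, and it passes through the center when $n_c=8|w|$. Such a section is larger than a face of the cube, but only by a bounded factor. The network gains this factor once per cycle, so the shortest cycle with a central section is favored. The proof, given in the Appendix, also controls the boundary effect uniformly in $n_c$ and $w$.

\section{Capacity on general graphs}\label{sec:general}

We now let both the graph and the patterns vary. In this section, the constants $c$ and those in $O(\cdot)$ depend only on $\gamma$, unless stated otherwise.

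\subsection{An upper bound for all networks}

Adding an edge has two opposite effects. It adds a term to the distance used by the softmax, and it adds a constraint on the phases. The next lemma, proved in the Appendix, limits the room that can be gained by leaving edges out. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

\begin{lemma}[Volume of the set of cohesive phases]\label{lem:volume}
Let $D\ge100$ be an integer, let $\mathcal G$ have degrees $d_v\le D$, and let $\frac\pi2\le b\le\frac{2\pi}3$. The set $\Omega_b\subset\mathbb T^n$ of phases at circular distance at most $b$ across every edge satisfies
\[
\log\vol\Omega_b\le n\log b+(\log2)\sum_v\Bigl(\frac{D-d_v}{D+d_v}+\frac1{d_v+1}\Bigr)+\frac{11n}{\sqrt D}.
\]
\end{lemma}

\begin{theorem}[Upper bound on the capacity]\label{thm:upper}
Let $D\ge2$ be an integer and let $\mathcal G$ have $n$ nodes and maximum degree at most $D$. If every pattern in a family of $M$ patterns is recognized, then
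\begin{equation}\label{eq:upper}
\log M\le\frac n2\log\frac{\pi\gamma D}4+\log\frac1{1-\varepsilon}+c\,n\frac{\sqrt{\log D}}{D^{1/3}}.
\end{equation}
For every distribution of patterns, the same bound holds with $(1-\eta)C(\varepsilon,\eta)$ in place of $M$.
\end{theorem}

\begin{proof}
The last claim follows from the first by Lemma~\ref{lem:random}(iii). We may assume that $D\ge D_0(\gamma)$ is large, since smaller $D$ is covered by the bound for $D_0$ after increasing $c$. Set
\[
\mu=D^{2/3},\qquad Q=BB^\top+\mu I,\qquad\rho=\sqrt{\frac{\log D}{2\gamma\mu}},\qquad b=\frac\pi2+2\rho.
\]
Let $\Xi$ be centered Gaussian with covariance $(4\gamma Q)^{-1}$. Choose phases $\bt^k$ for each pattern, and let $h$ be the sum over $k$ of the densities of $\bt^k+\Xi$ on $\mathbb T^n$.

The entries of $\Xi$ have variance at most $1/(4\gamma\mu)$, and $\bt^k+\Xi\in\Omega_b$ whenever all $|\Xi_v|<\rho$. By \eqref{eq:sidak},
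\begin{equation}\label{eq:L1}
\int_{\Omega_b}h\ge M(1-1/D)^{n/2}.
\end{equation}
The difference of two independent copies of $\Xi$ has covariance $(2\gamma Q)^{-1}$, so
\[
\int_{\mathbb T^n}h^2=\Bigl(\frac\gamma\pi\Bigr)^{n/2}\sqrt{\det Q}\;\sum_{j,k}\ \sum_{y\in\bt^j-\bt^k+2\pi\mathbb Z^n}e^{-\gamma\|B^\top y\|^2}e^{-\gamma\mu\|y\|^2}.
\]
Here $B^\top y$ is congruent modulo $2\pi$ to $\bd^j-\bd^k\in(-\pi,\pi)^N$, and therefore $\|B^\top y\|\ge\|\bd^j-\bd^k\|$. The sum of $e^{-\gamma\mu\|y\|^2}$ over a coset of $2\pi\mathbb Z^n$ is at most $(1+2\sum_{l\ge1}e^{-\gamma\mu\pi^2l^2})^n=e^{O(n/D)}$. Recognition gives $\sum_{j,k}e^{-\gamma\|\bd^j-\bd^k\|^2}\le M/(1-\varepsilon)$, and Hadamard's inequality gives $\det Q\le\prod_v(d_v+\mu)$. Combining these estimates with \eqref{eq:L1} and $(\int_{\Omega_b}h)^2\le\vol(\Omega_b)\int h^2$, we obtain
\[
(1-\varepsilon)M\le e^{O(n/D)}\Bigl(\frac\gamma\pi\Bigr)^{n/2}\vol(\Omega_b)\prod_v\sqrt{d_v+\mu}.
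\]
Lemma~\ref{lem:volume} now yields
\[
\log\bigl((1-\varepsilon)M\bigr)\le\frac n2\log\frac{\gamma Db^2}\pi+\sum_v\psi(d_v)+O\Bigl(\frac n{\sqrt D}\Bigr),
\]
where
\[
\psi(d)=\frac12\log\frac{d+\mu}D+(\log2)\Bigl(\frac{D-d}{D+d}+\frac1{d+1}\Bigr).
\]
Since $D$ is large, $\mu\le D/32$. If $d\le D/32$, then $\psi(d)\le\frac12\log\frac1{16}+2\log2=0$. Otherwise we use $\frac{D-d}{D+d}\le\operatorname{artanh}\frac{D-d}{D+d}=\frac12\log\frac Dd$, which gives $\psi(d)\le\frac12\log(1+\frac\mu d)+\frac1{d+1}=O(D^{-1/3})$. Finally, $\log b=\log\frac\pi2+O(\rho)$, and \eqref{eq:upper} follows.
\end{proof}

The theorem does not require the patterns to be random or to lie in one reachable set.

\subsection{A network that attains the bound}

The proof suggests what a good network looks like. Almost all nodes should have degree close to $D$, and their phases should range independently over an arc of length close to $\pi/2$. Two nodes that lie two steps apart on a uniformly twisted octagon mark out such an arc.

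\begin{definition}[Filled honeycomb graph]\label{def:filled}
Let $m\ge1$, $D\ge4$, $p=D-2$, and $\zeta=\pi/(4D)$. The graph $\mathcal H_m^D$ and its patterns are obtained as follows.
\begin{enumerate}
\item Start from $\mathcal G_m^8$, whose nodes we call \emph{ring nodes}. Label each octagon $0,\dots,7$ along its orientation, so that $0$ and $2$ are not shared nodes.
\item For each octagon, add $p$ \emph{free nodes} and join them to each other and to its nodes $0$ and $2$.
\item Give each octagon edge the phase difference $\pi/4$, and let each free node $i$ lead node $0$ of its octagon by an angle $\phi_i\in[\zeta,\frac\pi2-\zeta]$.
\end{enumerate}
The graph has $n=m(D+5)+1$ nodes and maximum degree $D$.
\end{definition}

These patterns lie in one reachable set and satisfy $|\delta_e|\le\frac\pi2-\zeta$. They can be stored in closed form.

\begin{lemma}[Weight design on the filled honeycomb]\label{lem:weights}
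Let $\Lambda\ge1$ and $0<\nu\le(\sin\zeta)/(2p)$. For each octagon, with sums taken over its free nodes, put
\[
a_{0i}=\cos\phi_i-\nu\sum_j\cos\phi_j,\qquad a_{2i}=\sin\phi_i-\nu\sum_j\sin\phi_j,\qquad f=\sum_ia_{0i}\sin\phi_i.
\]
Give weight $\nu$ to the edges between free nodes, $\Lambda$ to the octagon edges $01$ and $12$, and $\Lambda+\sqrt2f$ to the other six octagon edges. These weights are positive and store the pattern.
\end{lemma}

\begin{proof}
We have $a_{0i},a_{2i}\ge\frac12\sin\zeta$, so all weights are positive. The force on a free node is $-a_{0i}\sin\phi_i+a_{2i}\cos\phi_i+\nu\sum_j\sin(\phi_j-\phi_i)=0$. Summing over $i$ gives $\sum_ia_{2i}\cos\phi_i=f$. The free nodes thus exert the force $f$ on node $0$ and $-f$ on node $2$. The octagon edges exert $-f$ on node $0$, $f$ on node $2$, and no net force on the other nodes.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
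On $\mathcal H_m^D$, with the angles $\phi_i$ independent and uniform on $[\zeta,\frac\pi2-\zeta]$,
\[
\log C(\varepsilon,\eta)\ge\frac n2\log\frac{\pi\gamma D}4+\log(\varepsilon\eta)-c\,n\frac{\log D}D.
\]
\end{theorem}

\begin{proof}
If the angles of two patterns differ by $y\in\mathbb R^p$ on one octagon, the contribution to their squared distance is $y^\top(DI-\mathbf 1\mathbf 1^\top)y$. This matrix has determinant $2D^{p-1}$. Integrating the Gaussian over all of $\mathbb R^p$ bounds the factor of this octagon in $\E e^{-\gamma\|X-Y\|^2}$ by
\[
\bigl(\tfrac\pi2(1-\tfrac1D)\bigr)^{-p}\bigl(\tfrac\pi\gamma\bigr)^{p/2}\bigl(2D^{p-1}\bigr)^{-1/2}.
\]
Since $(1-1/D)^p\ge1/e$ and $\sqrt2/e>\frac12$, Lemma~\ref{lem:random} applies with
\begin{equation}\label{eq:Upsilon}
\Upsilon(\gamma)=\bigl(2\sqrt D\bigr)^{-m}\Bigl(\frac{\pi\gamma D}4\Bigr)^{mp/2}.
\end{equation}
It remains to use $mp=n-7m-1$ and $1\le m\le n/D$.
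\end{proof}

\begin{corollary}[Best capacity of $n$ oscillators]\label{cor:best}
Fix $\gamma,\varepsilon,\eta$. As $n\to\infty$, the largest capacity over all graphs with $n$ nodes and all distributions of patterns that positive weights can store is
\[
\Bigl(\frac{\pi\gamma n}4\Bigr)^{n/2}\exp\Bigl(O\bigl(n^{2/3}\sqrt{\log n}\bigr)\Bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $D=n$, and Theorem~\ref{thm:lower} with $m=1$ and $D=n-6$.
\end{proof}

The factor $D^{n/2}$ arises because the softmax in \eqref{eq:system} sums over all edges, whatever their weights, so that a node of degree $D$ is read with sharpness about $\gamma D$. The two theorems show that no choice of graph or patterns improves on this effect by more than $e^{o(n)}$ as $D\to\infty$.

\section{Autonomous recall of long sequences}\label{sec:recall}

We finally pass from recognition to the dynamics \eqref{eq:system}. During a transition the attention mixes several weight vectors, and the phases need an equilibrium to follow. We call a family of patterns and weights \emph{compatible} if the patterns lie in one reachable set $\mathcal R$ and, for every $\alpha\in\Delta^M$, the weights $\ba(\alpha)$ store some pattern of $\mathcal R$. The next lemma and theorem are proved in the Appendix.

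\begin{lemma}[Compatible families]\label{lem:compatible}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n_c\ge5$ and admissible $w$, there is a nonempty relatively open set $P'_w\subset P_w$ such that, for every $m$, each finite family in $(P_w')^m$ is compatible under the weights $1/|\sin\delta_e|$.
\item[(ii)] If $\nu$ and $1/\Lambda$ are small enough, depending only on $m$ and $D$, then each finite family of patterns from Definition~\ref{def:filled} is compatible under the weights of Lemma~\ref{lem:weights}.
\end{enumerate}
\end{lemma}

\begin{theorem}[Recall for all time]\label{thm:recall}
Consider a compatible family of $M\ge14$ patterns with $S_k\le1/(15M)$ for all $k$. Fix $\tau_\theta,\delta_g>0$ and $\omega\in(0,\frac12)$. There is $T$, depending on these data and on $\gamma$, such that the following holds whenever
\[
\tau_\alpha/\beta\ge T\qquad\text{and}\qquad A:=\beta\tau_r/\tau_\alpha\ge T.
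\]
Let $K$ be the permutation matrix of any cycle through all the patterns, labeled modulo $M$ so that $K_{k,k+1}=1$. Start \eqref{eq:system} from $\bd(0)=\bd^1$, $r(0)=b_M$, and $\alpha_j(0)=e^{-3A}\alpha_1(0)$ for $j\ne1$. Then there are times $0=t_1<t_2<\cdots$ such that, for every $k\ge1$,
\begin{enumerate}
\item[(i)] $3\tau_r\le t_{k+1}-t_k\le3M\tau_r$;
\item[(ii)] $\alpha_k$ is a largest entry of $\alpha$ on $[t_k,t_{k+1}]$;
\item[(iii)] $\|\bd(t)-\bd^k\|\le\omega$ on $[t_k+2\omega\tau_r,\,t_{k+1}-2\omega\tau_r]$.
\end{enumerate}
\end{theorem}

The condition on the time constants expresses the regime $\tau_\theta\ll\tau_\alpha/\beta\ll\tau_r$. The initial state specifies only the first pattern and its predecessor. The rest of the order comes from $K$, and the same weights and time constants work for every cyclic order. Unlike the dwell-time bound of \cite[Proposition~4.1]{GP}, the theorem assumes nothing about the gate, the phases, or the attention after time zero.

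\begin{corollary}[Length of the recalled sequence]\label{cor:recall}
Fix $\gamma>0$. Families satisfying the hypotheses of Theorem~\ref{thm:recall} exist
\begin{enumerate}
\item[(i)] on $\mathcal G_m^{n_c}$, for any common admissible winding number $w$ and all large $m$, with $M\ge e^{cm}$ and $c=c(n_c,w,\gamma)>0$;
\item[(ii)] on $\mathcal H_m^D$, for all $m\ge1$ and $D\ge D_0(\gamma)$, with $\log M\ge\frac n2\log\frac D{\log D}-c(\gamma)\,n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Compatibility comes from Lemma~\ref{lem:compatible}. For (i), draw patterns uniformly from $(P'_w)^m$. Then $\E e^{-\gamma\|X-Y\|^2}$ is the $m$th power of a number less than $1$, so its inverse $\Upsilon$ grows exponentially. Apply Lemma~\ref{lem:random}(ii) with $b=\frac12\Upsilon^{-1/2}$ and keep $M=\lfloor\Upsilon^{1/2}/8\rfloor$ patterns. Then $S_k\le b\le1/(16M)$.

For (ii), let $s=\log D$. Apply Lemma~\ref{lem:random}(ii) at sharpness $\gamma/s$, with $\Upsilon$ from \eqref{eq:Upsilon} and $b=e^{-mp}$, and keep $M=\lfloor\frac14e^{-mp}\Upsilon(\gamma/s)\rfloor$ patterns. For large $D$, this number is at least $14$ and has the stated size. Since $\sum_jx_j^s\le(\sum_jx_j)^s$ for nonnegative $x_j$, at sharpness $\gamma$ we have $S_k\le b^s=D^{-mp}$. This is at most $1/(15M)$ for large $D$, because $M\le(\pi\gamma D/4)^{mp/2}$.
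\end{proof}

Part~(i) concerns the graph and the weight formula of \cite{GP}, without modification. Part~(ii) matches the leading term $\frac n2\log D$ of Theorem~\ref{thm:upper} as $D\to\infty$. With $m=1$, it gives a network of $n$ oscillators that recalls a cycle of $n^{(1/2-o(1))n}$ patterns.

\section{Discussion and future work}

We have determined the asymptotic capacity of the honeycomb memory and the best rate that networks of large degree can reach. We have also shown that, under the conditions of Theorem~\ref{thm:recall}, the three layers together replay exponentially long sequences. As in \cite{GP}, size is measured by the number of oscillators. The recognition and attention layers have one variable per pattern, and these are not counted.

Three questions remain. The first concerns moderate sharpness. Theorem~\ref{thm:octagon} identifies the best honeycomb only for $\gamma\ge5\cdot10^4$, which excludes the value $\gamma=50$ simulated in \cite{GP}. The second concerns small degrees, for which the error term in Theorem~\ref{thm:upper} is not negligible. The third concerns recall. Theorem~\ref{thm:recall} covers cyclic permutations, requires more separation than recognition does, and gives no explicit value of $T$. It would be useful to know how close recall can come to the capacity \eqref{eq:exact}, and how far the timescales must be separated.

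\appendix

\subsection*{Proof of Theorem~\ref{thm:octagon}}

\begin{proof}
We split the rate into a volume term and a boundary term, and then compare the sections.

\emph{Step 1: reduction to the unit cube.} Write $k=n_c$, $t=\min\{4|w|,k-4|w|\}$, and $\lambda=\pi^2\gamma/4$. Up to an isometry, $\frac2\pi P_w$ is the section $U=\{x\in(0,1)^k:\sum_ix_i=t\}$. By \cite[Lemma~5.1]{GP}, its volume is $v=\sqrt k\,f_k(t)$, where
\[
f_k(t)=\frac1{(k-1)!}\sum_{0\le j\le t}(-1)^j\binom kj(t-j)^{k-1}
\]
is the density of a sum of $k$ independent uniform variables on $(0,1)$. Let $X$ be uniform on $U$, and let $\Xi$ be the Gaussian of \eqref{eq:z} with $\lambda$ in place of $\gamma$. Then $\varrho(n_c,w)$ equals
\[
R(\lambda)=\frac12\log\frac\lambda\pi+\frac{\log v}{k-1}+\frac{\Delta(\lambda)}{k-1},\qquad\Delta(\lambda)=-\E\log\Pr[X+\Xi\in U\mid X]>0.
\]
Note that $\lambda/\pi=\pi\gamma/4$. By the first expression in \eqref{eq:z}, $R$ is increasing in $\lambda$.

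\emph{Step 2: the boundary term.} We show that
\begin{equation}\label{eq:boundary}
\frac{\Delta(\lambda)}{k-1}\le\frac{1.3}{\sqrt\lambda}\Bigl(\frac kt+2\Bigr).
\end{equation}
Each $\Xi_i$ has variance $(k-1)/(2\lambda k)$. Applying \eqref{eq:sidak} with $\rho_i=\min\{X_i,1-X_i\}$ gives $\Delta(\lambda)\le k\,\E\psi(\rho_1)$, where
\[
\psi(x)=-\tfrac12\log\bigl(1-e^{-\lambda kx^2/(k-1)}\bigr),\qquad\int_0^\infty\psi=\frac{\sqrt\pi}4\sum_{j\ge1}j^{-3/2}\sqrt{\frac{k-1}{\lambda k}}\le1.16\sqrt{\frac{k-1}{\lambda k}}.
\]
The density of $X_1$ is $h(x)=f_{k-1}(t-x)/f_k(t)$, and that of $\rho_1$ is $h(x)+h(1-x)$ on $(0,\frac12)$. Recall that $f_{k-1}$ is symmetric and unimodal about $(k-1)/2$.

If $t\le(k-1)/2$, then $h$ is a nonincreasing probability density, so $h\le2$ on $[\frac12,1]$. The B-spline recursion $(k-1)f_k(t)=tf_{k-1}(t)+(k-t)f_{k-1}(t-1)$ gives $h(0)\le k/t$. Hence $\E\psi(\rho_1)\le(k/t+2)\int_0^\infty\psi$.

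Otherwise $t=k/2$, and the density of $\rho_1$ is nondecreasing on $(0,\frac12)$. Since $\psi$ decreases, $\E\psi(\rho_1)\le2\int_0^{1/2}\psi$. In both cases \eqref{eq:boundary} follows from $1.16\sqrt{5/4}<1.3$.

\emph{Step 3: sections with $t<k/3$.} The section lies in a simplex, so $f_k(t)\le t^{k-1}/(k-1)!$. Stirling's bound and $k\ge5$ give
\[
v\le\frac e{\sqrt{2\pi}}\Bigl(\frac{et}k\Bigr)^{k-1}\le\Bigl(\frac{3t}k\Bigr)^{k-1}.
\]
Put $\lambda'=\lambda(k/(3t))^2>\lambda$. By monotonicity and \eqref{eq:boundary},
\[
R(\lambda)\le R(\lambda')\le\frac12\log\frac\lambda\pi+\frac{1.3}{\sqrt\lambda}\Bigl(3+\frac{6t}k\Bigr)\le\frac12\log\frac\lambda\pi+\frac{6.5}{\sqrt\lambda}.
\]

\emph{Step 4: sections with $t\ge k/3$.} The right-hand side of \eqref{eq:boundary} is again at most $6.5/\sqrt\lambda$, which is less than $4.2/\sqrt\gamma$. By Ball's theorem \cite{Ball}, every hyperplane section of the unit cube has volume at most $\sqrt2$. For $k\ge16$ this gives $(\log v)/(k-1)\le(\log2)/30<0.0232$. The remaining cases are listed below, with $v$ rounded to three decimals.
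\begin{center}
\begin{tabular}{c*{10}{c}}
\toprule
$k$&6&7&8&9&10&11&12&13&14&15\\
$t$&2&3&4&4&4&4&4&5&6&7\\
\midrule
$v$&0.531&1.110&1.356&1.162&0.769&0.416&0.191&0.499&0.905&1.243\\
\bottomrule
\end{tabular}
\end{center}
For $k=8$, the only admissible winding numbers are $\pm1$, and $v=151\sqrt8/315$ gives $(\log v)/7>0.0434$. Every other column has $(\log v)/(k-1)<0.02$. This proves both inequalities. For $\gamma\ge5\cdot10^4$ we have $0.0232+4.2/\sqrt\gamma<0.0434$, which gives the last claim.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:volume}}

\begin{proof}
For integers $t\ge s\ge0$, let $W(s,t)$ be the volume of the set of $(y,x)\in\mathbb T^s\times\mathbb T^t$ in which every $y_i$ is within distance $b$ of every $x_j$. We set $W(0,0)=1$ and read $0/0$ as $0$.

\emph{Step 1: reduction to complete bipartite graphs.} Order the nodes. Let $\mathcal N_v$ be the set of neighbors that precede $v$, and put $s_v=|\mathcal N_v|$ and $t_v=D-d_v+s_v$. Let $\Theta$ be uniform on $\Omega_b$, write $H$ for differential entropy, and let $H_v$ be the entropy of $\Theta_v$ given all earlier phases. The chain rule gives $\sum_vH_v=\log\vol\Omega_b$. Since conditioning reduces entropy,
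\[
H(\Theta_{\mathcal N_v})+t_vH(\Theta_v\mid\Theta_{\mathcal N_v})\ge\sum_{u\in\mathcal N_v}H_u+t_vH_v.
\]
The left-hand side is the joint entropy of $\Theta_{\mathcal N_v}$ and $t_v$ conditionally independent copies of $\Theta_v$, so it is at most $\log W(s_v,t_v)$. When we sum over $v$, each $H_u$ appears $(d_u-s_u)+t_u=D$ times on the right. Hence
\begin{equation}\label{eq:shearer}
D\log\vol\Omega_b\le\sum_v\log W(s_v,t_v).
\end{equation}

\emph{Step 2: the bipartite volume.} Choose a prime $J\in[\sqrt D,2\sqrt D]$, cut the circle into $J$ equal arcs, and set $\Gamma=2b+8\pi/J$. Suppose that $s\ge1$. Let $\mathcal Y,\mathcal X\subset\mathbb Z/J\mathbb Z$ index the arcs occupied by the $y_i$ and by the $x_j$. The distance constraint gives $|\mathcal Y-\mathcal X|\le bJ/\pi+3<J$. By the Cauchy--Davenport inequality $|\mathcal Y-\mathcal X|\ge\min\{J,|\mathcal Y|+|\mathcal X|-1\}$, the lengths of the two unions of arcs add up to at most $\Gamma$. There are at most $4^J$ pairs $(\mathcal Y,\mathcal X)$, so
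\[
W(s,t)\le4^J\max_{0\le l\le\Gamma}l^s(\Gamma-l)^t=4^J\Bigl(\frac\Gamma2\Bigr)^{s+t}\exp\Bigl((s+t)\,\varphi\Bigl(\frac{t-s}{t+s}\Bigr)\Bigr),
\]
where
\[
\varphi(x)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\log2.
\]
For $s=0$ and $t\le D$, we have $W(0,t)=(2\pi)^t\le2^D\Gamma^t$. Thus, for all $0\le s\le t\le D$,
\begin{equation}\label{eq:W}
\log W(s,t)\le J\log4+(s+t)\log\frac\Gamma2+(\log2)\Bigl(\frac{(t-s)^2}{t+s}+D\,\mathbf 1_{s=0}\Bigr).
\end{equation}

\emph{Step 3: averaging over the order.} For every order, $\sum_v(s_v+t_v)=nD$. For a uniformly random order, $s_v$ is uniform on $\{0,\dots,d_v\}$. In particular, $\Pr[s_v=0]=1/(d_v+1)$. The mean of a convex function of $s_v$ is at most the average of its values at $0$ and $d_v$, so
\[
\E\frac{(t_v-s_v)^2}{t_v+s_v}=\E\frac{(D-d_v)^2}{D-d_v+2s_v}\le\frac12\Bigl(D-d_v+\frac{(D-d_v)^2}{D+d_v}\Bigr)=D\,\frac{D-d_v}{D+d_v}.
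\]
Substitute \eqref{eq:W} into \eqref{eq:shearer}, take expectations, and divide by $D$. The lemma follows from $\log(\Gamma/2)\le\log b+8/\sqrt D$ and $(J\log4)/D\le3/\sqrt D$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:compatible}}

\begin{proof}
(i) We may take $w>0$. Let $\bar\delta=2\pi w/n_c$, and choose $0<\phi_-<\bar\delta<\phi_+<\frac\pi2$ with $\sin\phi_-/\sin\phi_+\ge\sin\bar\delta$. Put $P'_w=P_w\cap(\phi_-,\phi_+)^{n_c}$. The mixed weights $a_e$ on a cycle lie between $1/\sin\phi_+$ and $1/\sin\phi_-$. The function $f\mapsto\sum_e\arcsin(f/a_e)$ vanishes at $f=0$. At $f=\min_ea_e$, every term is at least $\bar\delta$ and one equals $\frac\pi2$, so the sum exceeds $2\pi w$. Some $f$ strictly between these values therefore gives a point $\delta_e=\arcsin(f/a_e)$ of $P_w$ with $a_e\sin\delta_e$ constant around the cycle. Doing this on each cycle gives a stored pattern. It has the same cycle sums as the family, so it lies in $\mathcal R$.

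(ii) All constants below depend only on $m$ and $D$. Let $\bar{\bt}$ be phases for the pattern with angles $\bar\phi_i=\arg\sum_k\alpha_ke^{\mathrm i\phi_i^k}\in[\zeta,\frac\pi2-\zeta]$, and let $E$ be the energy under $\ba(\alpha)$ as a function of the phases. Up to $O(\nu)$, the pair $(a_{0i}(\alpha),a_{2i}(\alpha))$ is proportional to $(\cos\bar\phi_i,\sin\bar\phi_i)$. Hence $\nabla E(\bar{\bt})$ is $O(\nu)$ at the free nodes. It is $O(1)$ at the ring nodes, because the terms containing $\Lambda$ cancel.

Consider the ball of perturbations $x$ with $\|x\|\le\zeta/4$ whose restriction $y$ to the ring nodes has mean zero. On this ball, every edge has $\cos\delta_e\ge\sin(\zeta/2)$. The ring nodes are connected by edges of weight at least $\Lambda\ge1$, and each free node is attached to them with weight at least $\frac12\sin\zeta$. Taylor's formula gives, for some $c>0$,
\[
E(\bar{\bt}+x)-E(\bar{\bt})\ge c\|x\|^2+c\Lambda\|y\|^2-O(\|y\|+\nu)\ge c\|x\|^2-O(1/\Lambda+\nu).
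\]
For small $\nu$ and $1/\Lambda$, this is positive on the boundary of the ball, so the minimum is interior. Since $E$ is invariant under a common rotation of the phases, the minimizer is an equilibrium, and its pattern lies in $\mathcal R$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:recall}}

\begin{proof}
It suffices to treat $\omega$ that is small in terms of $M$. We first show that the phases always follow the attention. We then find a condition on $r$ and $\alpha$ that is restored after each transition.

\emph{Step 1: the phases track the equilibrium.} Write $\bd=\bd^1+B^\top\boldsymbol\vartheta$ with $\boldsymbol\vartheta=\bt(t)-\bt(0)$. The mean phase is conserved, so $\boldsymbol\vartheta\perp\mathbf 1$. By compatibility, the weights $\ba(\alpha)$ have a unique equilibrium $\boldsymbol\vartheta^*(\alpha)\perp\mathbf 1$ with pattern in $\mathcal R$, and at $\alpha=b_k$ this pattern is $\bd^k$. The Hessian there is positive definite on $\mathbf 1^\perp$, so $\boldsymbol\vartheta^*$ is continuously differentiable. Let $x=\boldsymbol\vartheta-\boldsymbol\vartheta^*(\alpha)$. By compactness of $\Delta^M$, there are $c_1,c_2,c_3>0$ such that
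\[
\frac d{dt}\|x\|^2\le-c_1\|x\|^2+c_2\|\dot\alpha\|_1\|x\|\qquad\text{whenever }\|x\|\le c_3.
\]
We always have $\|\dot\alpha\|_1\le\beta/\tau_\alpha\le1/T$, and $\|x(0)\|=O(e^{-3A})$. For large $T$ it follows that $\|x\|=O(1/T)$, and hence $\|\dot{\bt}\|=O(1/T)$, for all $t\ge0$.

While pattern $k$ is active, define the gaps $G_j=A^{-1}\log(\alpha_k/\alpha_j)$ for $j\ne k$. If all gaps are at least $\omega$, then $1-\alpha_k\le Me^{-A\omega}$. We can therefore choose $T$, independently of $K$, so that $g\ge1-\omega$ at all times and
\begin{equation}\label{eq:track}
\min_{j\ne k}G_j\ge\omega\quad\Longrightarrow\quad\|\bd-\bd^k\|\le\omega\ \text{ and }\ \|\widetilde q(\bd)-\widetilde q(\bd^k)\|_1\le\omega.
\end{equation}

\emph{Step 2: the induction hypothesis.} For $j\ne k$, let $\ell_j\in\{0,\dots,M-2\}$ be the residue of $k-1-j$ modulo $M$. We claim that at time $t_k$,
\begin{equation}\label{eq:induction}
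r_{k-1}\ge0.9,\qquad\min\{3,\ell_j/4\}\le G_j\le3+2\ell_j\quad\text{for all }j\ne k.
\end{equation}
This holds for $k=1$, where $r_M=1$ and every gap equals $3$. Assume it for some $k$. Since $\ell_{k+1}=M-2\ge12$, the gap $G_{k+1}$ starts in $[3,2M-1]$. In the time variable $s=(t-t_k)/\tau_r$,
\[
r'=\widetilde q(\bd)-r,\qquad G_j'=g\,(r_{k-1}-r_{j-1}),\qquad|G_j'|\le1.
\]
From now on, the constants in $O(\cdot)$ depend only on $M$.

\emph{Step 3: only the gap of the successor closes.} For $s\le0.05$ we have $r_{k-1}\ge0.9e^{-s}\ge0.85$, so $G_j'>\frac12$ for all $j\ne k$. Thus all gaps exceed $\omega$ on $[2\omega,0.05]$. Let $\sigma$ be the first time after $0.05$ at which a gap equals $\omega$, or $3M-1$ if there is no earlier such time. Put $q=\widetilde q(\bd^k)$, so that $1-q_k\le1/(15M)$. By \eqref{eq:track}, on $[0,\sigma]$ we have $r(s)=e^{-s}r(0)+(1-e^{-s})q+O(\omega)$, and therefore
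\begin{equation}\label{eq:gap}
G_j(s)-G_j(0)=(1-e^{-s})\bigl(r_{k-1}(0)-r_{j-1}(0)\bigr)+(s-1+e^{-s})(q_{k-1}-q_{j-1})+O(\omega).
\end{equation}
Let $j\ne k,k+1$. Then $r_{k-1}(0)-r_{j-1}(0)\in[0.8,1]$, and the second term has absolute value at most $s/(15M)$. By concavity, $s/(15M)\le0.21(1-e^{-s})$ on $[0,3M]$. Hence
\begin{equation}\label{eq:growth}
0.59(1-e^{-s})-O(\omega)\le G_j(s)-G_j(0)\le1.21+O(\omega),
\end{equation}
and these gaps stay above $\omega$ on $[0.05,\sigma]$. For the successor, \eqref{eq:gap} gives
\[
G_{k+1}(s)\le2M-(s-1)\Bigl(1-\frac2{15M}\Bigr)+O(\omega)\qquad(1\le s\le\sigma).
\]
The right-hand side is negative at $s=3M-1$. Thus $\sigma<3M-1$ and $G_{k+1}(\sigma)=\omega$.

\emph{Step 4: the transition restores the hypothesis.} Since $|G'_{k+1}|\le1$, we have $\sigma\ge3-\omega$, and so
\[
r_k(\sigma)\ge(1-e^{-3})\bigl(1-\tfrac1{210}\bigr)-O(\omega)\ge0.94.
\]
On $[\sigma,\sigma+2\omega]$, the inequality $r_k'\ge-r_k$ gives $r_k\ge0.9$, whatever the value of $\widetilde q$. There $G_{k+1}'\le-\frac12$, so $G_{k+1}$ first vanishes at some $\sigma'\le\sigma+2\omega$. Set $t_{k+1}=t_k+\sigma'\tau_r$. We have $3\le\sigma'\le3M$, which is (i). By \eqref{eq:growth} and $|G_j'|\le1$, the other gaps remain positive on $[\sigma,\sigma']$, which gives (ii). Claim~(iii) follows from \eqref{eq:track} on $[2\omega,\sigma]$.

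At time $t_{k+1}$ we have $r_k\ge0.9$ and $\alpha_{k+1}=\alpha_k$, so measuring the gaps from pattern $k+1$ does not change them. Pattern $k$ now has gap $0$ and index $\ell_k=0$. Every other index $\ell_j$ has increased by one, and by \eqref{eq:growth} the corresponding gap has increased by an amount between $\frac14$ and $2$. Hence \eqref{eq:induction} holds for $k+1$, and the induction continues for all time.
\end{proof}

\end{document}
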